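# Persistence diagrams do not characterize complete spatial randomness, with a view to Cox, Gibbs and hyperuniform point processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Summaries based on persistent homology, such as the accumulated persistence function, detect the Baddeley–Silverman cell process, whose second-order moments are those of a Poisson process. We show that other processes escape them completely. In every dimension $d\ge2$ there is a stationary, isotropic, finitely dependent, non-Poisson process whose Čech and Vietoris–Rips persistence diagrams have, in every bounded convex window, exactly the same joint distribution as for a Poisson process. Every test based on these diagrams therefore has power equal to its size. The equality survives independent thinning, and the process can be chosen to share the $F$, $G$ and $J$ functions and the moment measures up to any given order. Similar stationary counterparts exist for finite-range Gibbs processes, and for Cox processes whose intensity is positive on some ball with positive probability. We also construct an ergodic hyperuniform perturbed lattice with the same limiting persistence diagrams as the Poisson process. These constructions alter only a small fraction of the points. The proofs are in the appendix.

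## 1 Introduction

A common way to check a point process model is to compute a summary of the observed pattern and compare it with summaries of simulated patterns. Persistence diagrams are attractive for this purpose, because a connected component or a loop may involve any number of points. This paper asks whether they can detect every departure from a model. Section 1.1 introduces the question through two examples, Section 1.2 relates it to earlier work, and Section 1.3 describes the answer.

### 1.1 Two examples

For a point pattern in $\mathbb R^d$, let $C_t$ be the union of the closed balls of radius $t$ around its points. As $t$ grows, components merge, and holes appear and are filled. The persistence diagrams list the birth and death times of these features.

#### 1.1.1 A toy example

Take two independent stationary renewal processes on the line with gaps distributed as $2T$, where $\mathrm P(T>t)=e^{-\pi t^2}$. Their Cartesian product is an irregular rectangular grid of intensity 1. No one would mistake it for complete spatial randomness (CSR), that is, for a homogeneous Poisson process.

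Yet the vector from the origin to the nearest grid point has density $e^{-\pi u_1^2}e^{-\pi u_2^2}$. With $s=\pi t^2$, the area fraction of $C_t$ is thus $1-e^{-s}$. Counting vertices, covered edges and covered rectangles, the Euler characteristic per unit area is
$$1-2(1-e^{-s})+\{1-(1+s)e^{-s}\}=(1-s)e^{-s}.$$
Both formulas are exactly those of CSR (Chiu et al., 2013).

The persistence diagram does notice the grid. The components of $C_t$ are formed by products of one-dimensional clusters, so their intensity is $e^{-2s}$. Under CSR, $e^{-2s}$ is the intensity of points with an empty half-disc of radius $2t$ above them. The top point of a bounded component is such a point, but not conversely, so CSR has fewer components.

#### 1.1.2 A point that the diagrams cannot locate

Place a point at the centre of a spiral of other points, which winds outwards until it has pointed in almost every direction. The ball around the central point meets the ball around the first point of the spiral, and one component dies. We shall see that the central point has no other effect on the topology, whatever lies far enough outside the spiral. The diagrams record its distance to its nearest neighbour. They do not record the direction, or which of several spirals contains it. All our constructions use this freedom.

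### 1.2 Further background and objective

Baddeley and Silverman (1984) constructed a non-Poisson cell process with the Poisson $K$-function. Robins and Turner (2016) found that persistent homology detects it. So did Biscio and Møller (2019), who introduced the accumulated persistence function (APF) and observed that it determines the diagram under mild conditions. Biscio et al. (2020) developed asymptotic tests of this kind, and Salvalaglio et al. (2024) used persistence diagrams to study hyperuniform patterns. These works do not decide whether the distribution of the diagrams characterizes CSR.

For deterministic patterns, it is known that the diagrams need not determine the points. Beers et al. (2024) study the patterns with given diagrams by rigidity theory. Smith and Kurlin (2024) show that attaching suitable tails to a pattern preserves its one-dimensional persistence. The spiral is a relative of their tails that works in all homological dimensions and inside arbitrary surroundings.

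Such a local ambiguity does not yet give a stationary counterexample. The boundary of a window may cut a spiral, and thinning may remove part of it. In either case the central point is exposed. We handle this by hiding the change in the parity of many signs, an idea going back to Bernstein's example of pairwise independent events. The closest precedent for point processes is Moran (1976), who constructed a non-Poisson planar process with Poisson counts in all convex sets. Here the count is replaced by the whole collection of diagrams. On the line, Bedford and van den Berg (1997) constructed non-Poisson processes with $J\equiv1$.

### 1.3 Topological twins

Throughout, $d\ge2$. For a finite nonempty $\sigma\subset\mathbb R^d$, let $h(\sigma)$ be either the radius of its smallest enclosing ball (the Čech case) or half its diameter (the Vietoris–Rips case). For a finite pattern $\mathbf x$, put
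$$K_t(\mathbf x)=\{\sigma\subseteq\mathbf x:\ h(\sigma)\le t\},\qquad t\ge0 .$$
Let $\mathrm{PD}_k(\mathbf x)$ be the $k$-dimensional persistence diagram of this filtration over a fixed field. In the Čech case it is the diagram of $C_t$. We keep the point $(0,\infty)$, so $\mathrm{PD}_0$ records the number of points. Write $D(\mathbf x)$ for the collection of all these diagrams, for every $k$ and both filtrations.

Every summary of the diagrams is a function of $D(\mathbf x)$. An example is
$$\mathrm{APF}_k(m)=\sum_i(d_i-b_i)\,1\{(b_i+d_i)/2\le m\},$$
where the sum runs over the finite points $(b_i,d_i)$ of $\mathrm{PD}_k$, with multiplicity.

For a point process $\mathbf X$, let $\mathbf X_p$ be its independent thinning with retention probability $p$.

**Definition 1.1.** Let $q\ge1$ be an integer. A point process $\mathbf X$ is a *$q$-twin* of $\mathbf Z$ if their distributions differ and the following hold.

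- **(T1)** For all bounded convex Borel sets $W_1,\dots,W_q$ and all $p\in(0,1]$, the vectors $(D(\mathbf X_p\cap W_i))_{i\le q}$ and $(D(\mathbf Z_p\cap W_i))_{i\le q}$ have the same distribution.
- **(T2)** The factorial moment measures of $\mathbf X$ and $\mathbf Z$ agree in orders $1,\dots,q$.

Condition (T1) is an exact equality of distributions in finite windows, and one process must satisfy it for all windows. Our main result, Theorem 4.1, gives stationary $q$-twins for every $q$, both of CSR and of the Cox and Gibbs models in Section 2.1. Some restriction on the windows is necessary: $\mathrm{PD}_0$ tells whether a window is empty, and the void probabilities of all bounded Borel sets characterize the Poisson process (Rényi, 1967).

A twin of CSR has Poisson counts in balls. If only the limiting diagrams per unit volume must agree, the large-scale behaviour can be entirely different. Theorem 5.1 gives a perturbed lattice with the limiting diagrams of CSR and a number variance of at most surface order.

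These results concern identifiability. The spirals are very rare, and we do not claim that the differences can be seen at ordinary sample sizes. We do not know whether a process as conspicuous as the grid above can have the limiting diagrams of CSR. Other filtrations, and summaries that also use the locations of features, are not covered.

### 1.4 Outline

Section 2 specifies the models and the spiral. Sections 3, 4 and 5 treat a single window, all convex windows, and the limit of large windows, respectively. Appendices A–C contain the proofs.

## 2 Setting

### 2.1 Null models

We consider two classes of stationary point processes $\mathbf Z$ on $\mathbb R^d$ with finite intensity; see Møller and Waagepetersen (2004) for background. Both contain CSR.

- **Cox processes** driven by a stationary measurable random field $\Lambda\ge0$ which, with positive probability, is positive throughout some ball. Examples are Matérn cluster, Thomas and log Gaussian Cox processes.
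- **Gibbs processes** with a translation invariant conditional intensity $\lambda(u,\mathbf x)$ that depends only on the points within a fixed distance $R<\infty$ of $u$, and with $\lambda(u,\emptyset)>0$. Examples are Strauss, hard-core and area-interaction processes.

As usual, $F$ is the empty space function, $G$ is the nearest-neighbour distance distribution function, and $J=(1-G)/(1-F)$ where $F<1$. We write $|A|$ for the volume of $A$ and $\mathbf X(A)$ for the number of points in $A$.

### 2.2 Satellites and cages

For points $c,y\ne s$, say that $c$ *shields* $s$ from $y$ if
$$|c-s|\le\tfrac12|y-s|\qquad\text{and}\qquad\left|\frac{c-s}{|c-s|}-\frac{y-s}{|y-s|}\right|\le\frac18 .$$
Let $\mathbf x$ be finite, $a\in\mathbf x$ and $s\notin\mathbf x$. Call $s$ a *satellite* of $a$ in $\mathbf x$ if, for every $y\in\mathbf x\setminus\{a\}$, some point of $\mathbf x$ shields $s$ from $y$. Then $a$ is the unique point of $\mathbf x$ nearest to $s$.

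Let $Q=[0,1)^d$ and $Q_z=z+Q$, and let $e_1,\dots,e_d$ be the standard basis. The next two lemmas are proved in Appendix A.

**Lemma 2.1.** *If $s$ is a satellite of $a$ in $\mathbf x$, then for both filtrations $\mathrm{PD}_k(\mathbf x\cup\{s\})=\mathrm{PD}_k(\mathbf x)$ for $k\ge1$. Moreover, $\mathrm{PD}_0(\mathbf x\cup\{s\})$ is obtained from $\mathrm{PD}_0(\mathbf x)$ by adding the point $(0,|s-a|/2)$.*

**Lemma 2.2.** *There are points $p_0,\dots,p_L$ within distance $1/5$ of the centre of $Q$, with $p_1-p_0$ parallel to $e_1$, and a number $\delta>0$, such that the following holds. The closed balls $B(p_i,\delta)$ are disjoint and lie in $Q$. If $x_i\in B(p_i,\delta)$ for all $i$ and $\mathbf y$ is any finite pattern outside $Q$, then $x_0$ is a satellite of $x_1$ in $\{x_1,\dots,x_L\}\cup\mathbf y$, and all shields can be chosen among $x_1,\dots,x_L$.*

We call $\{x_1,\dots,x_L\}$ a *cage* and $x_1$ its *anchor*.

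## 3 A single observation window

This section shows how satellites can be exchanged between distant cages. Let $\mathbf Z$ be a unit rate Poisson process, and put $V=B(p_0-p_1,\delta/2)$. Call $Q_z$, $z\in\mathbb Z^d$, a *site* if $(\mathbf Z\cap Q_z)-z$ has one of the forms
$$\{x_1,\dots,x_L\}\qquad\text{or}\qquad\{x_1,\dots,x_L,\ x_1+v\},$$
where $x_i\in B(p_i,\delta/2)$ and $v\in V$. In the second case the site is *occupied*, and $v$ is the *offset* of its satellite.

Let $\pi_0$ be the probability that a cube is a site and $\pi_1$ the probability that it is an occupied site. Then $0<\pi_1<\pi_0$, and the offset at an occupied site is uniform on $V$. Let $\mathbf Y$ be $\mathbf Z$ with these satellites removed. Applying Lemmas 2.1 and 2.2 to one satellite at a time gives the following.

> **(S)** Let $W$ be a finite union of cubes $Q_z$. If satellites are added to $\mathbf Y\cap W$ at distinct sites, with offsets $v_1,v_2,\ldots\in V$, then the only change in the diagrams is that $\mathrm{PD}_0$ gains the points $(0,|v_i|/2)$.

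**Example 1 (an undetectable trend).** Let $W=[0,2n)^d$. Move the satellites in $W$ to the leftmost sites of $W$, keeping their offsets, and call the result $\mathbf X$. By (S), $D(\mathbf X)=D(\mathbf Z\cap W)$ for every realization. By the law of large numbers,
$$\frac{\mathbf X(\text{left half of }W)-\mathbf X(\text{right half of }W)}{|W|}\longrightarrow\min(\pi_1,\pi_0-\pi_1)>0$$
in probability as $n\to\infty$. Comparing two quadrat counts thus detects $\mathbf X$ with probability tending to one, while the diagrams of the whole window carry no trace of the trend.

## 4 All convex windows

The process in Example 1 is not stationary, and it is exposed by looking at half of the window. This section removes both defects.

### 4.1 A motif and its parity

Fix $q\ge1$ and put $M=2^{d+1}dq$, an even number. List the $N=(L+1)M^d$ points
$$z+p_i,\qquad z\in\{0,\dots,M-1\}^d,\quad 0\le i\le L,$$
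as $w_1,\dots,w_N$. Call $j$ a *satellite index* if $w_j=z+p_0$, and then let $a(j)$ be the index of $z+p_1$.

Fix $0<\eta<\min\{1/40,\delta/(2\sqrt d)\}$. For $\xi_1,\dots,\xi_N\in[-\eta,\eta]^d$, set
$$x_j=\begin{cases}w_j+\xi_j+\xi_{a(j),2}\,e_2,& j\text{ a satellite index},\\ w_j+\xi_j,&\text{otherwise},\end{cases}$$
where $\xi_{j,i}$ is the $i$th coordinate of $\xi_j$. Let $\Omega$ be the set of patterns $\mathbf x=\{x_1,\dots,x_N\}$ obtained in this way. We call them *motifs*. Each of the $M^d$ cubes of a motif holds a cage and its satellite, and the motif determines the $\xi_j$.

Put $\zeta_j=\xi_{j,2}$ for satellite indices and $\zeta_j=\xi_{j,1}$ otherwise. Let $\tau_j:\Omega\to\Omega$ change the sign of $\zeta_j$. These maps are commuting involutions with two properties.

- **(P1)** The map $\tau_j$ moves only the point $x_j$.
- **(P2)** For a satellite index $j$, the map $\tau_j$ preserves $|x_j-x_{a(j)}|$, because the second coordinate of $x_j-x_{a(j)}$ is $\zeta_j$.

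Let $\bar w$ be the mean of the $w_j$. Since $M$ is even, every coordinate of $w_j-\bar w$ is within $2/5$ of a number in $\mathbb Z+1/2$, so its absolute value is at least $1/10$. Let $\epsilon_j$ be the sign of the coordinate that $\tau_j$ changes. Define the *parity*
$$\chi(\mathbf x)=-\prod_{j=1}^N\operatorname{sign}(\epsilon_j\zeta_j),\qquad\mathbf x\in\Omega,$$
and put $\chi=0$ outside $\Omega$. Then $\chi\circ\tau_j=-\chi$.

Finally, put $r=M\sqrt d$ and $B=B(0,3r)$, and let $\Pi$ be the distribution of the unit rate Poisson process on $B$. The parametrization of $\Omega$ preserves volume, so every $\tau_j$ preserves $\Pi$ on $\Omega$.

### 4.2 Construction of the twin

Let $\mathbf Z$ be a model from Section 2.1. We first choose the unit of length. In the Cox case, take it so small that $\Lambda>0$ on $B$ with positive probability. In the Gibbs case, take it so large that any two points of a motif are more than $R$ apart. In particular, $R<r$.

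Independently of $\mathbf Z$ and $\Lambda$, take a Matérn type I hard-core process $\{u_i\}$ with hard-core distance $7r$, and independent uniform orthogonal matrices $O_i$. Put $g_i(u)=u_i+O_iu$. Let $\mathcal G$ be the $\sigma$-field generated by the $g_i$, by $\mathbf Z$ outside the balls $g_iB$, and in the Cox case also by $\Lambda$.

Given $\mathcal G$, the patterns $g_i^{-1}(\mathbf Z\cap g_iB)$ are independent and have densities $f_i$ with respect to $\Pi$. In the Cox case they are Poisson processes. In the Gibbs case, the conditional density in finitely many of the balls factorizes and does not involve the other balls, because the balls are more than $R$ apart.

For $\mathbf x\in\Omega$, let $c_i(\mathbf x)$ be the minimum of $f_i$ over the orbit of $\mathbf x$ under $\tau_1,\dots,\tau_N$. Fix a satellite index $j_0$. Independently in each ball, if the pattern is $g_i\mathbf x$ with $\chi(\mathbf x)=-1$, replace it by $g_i\tau_{j_0}\mathbf x$ with probability $c_i(\mathbf x)/f_i(\mathbf x)$. Call the resulting process $\mathbf X$.

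For CSR, this probability is one. The rule is then simply to reflect one satellite in every motif of negative parity found in the balls. The following theorems are proved in Appendix B.

**Theorem 4.1.** *Let $d\ge2$ and $q\ge1$, and let $\mathbf Z$ be a Cox or Gibbs process as in Section 2.1. Then $\mathbf X$ is a stationary $q$-twin of $\mathbf Z$ with the same $F$, $G$ and $J$ functions. If $\mathbf Z$ is a homogeneous Poisson process, then $\mathbf X$ is also isotropic and has a finite range of dependence.*

Without stationarity, a weaker assumption suffices.

**Theorem 4.2.** *Let $d\ge2$, and let $\mathbf Z$ be a point process on a bounded Borel set with nonempty interior. If $\mathbf Z$ has an almost everywhere positive density with respect to the unit rate Poisson process, then it has a $q$-twin for every $q$.*

**Example 2 (tests of CSR).** Let $\mathbf Z$ be CSR of any intensity, and take $q\ge2$. Consider a test that uses the data in a bounded convex window only through its diagrams. This includes the envelope tests of Biscio and Møller (2019), based on $\mathrm{APF}_0$, $\mathrm{APF}_1$ or both, even if the intensity is estimated from the number of points. By (T1), the rejection probability is the same under $\mathbf X$ as under $\mathbf Z$, however large the window. The two processes also have the same $K$-function, and $J\equiv1$ for both.

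The processes are nevertheless ergodic and distinct. Hence the total variation distance between their restrictions to growing cubes tends to one. A statistic that separates them is given in Appendix B.

**Example 3 (clustered and regular models).** Biscio and Møller (2019) also consider a Matérn cluster process and the most repulsive Bessel-type determinantal point process (DPP). Theorem 4.1 applies to the former. Theorem 4.2 applies to the latter on a cube, as we now check.

Its kernel $C$ has a spectral density equal to the indicator of a ball. The eigenvalues of $C$ on a cube are less than one, since a nonzero function and its Fourier transform cannot both have compact support. The density is therefore proportional to $\det[\tilde C(x_i,x_j)]$, where $\tilde C=C(I-C)^{-1}$ on the cube (Lavancier et al., 2015). This determinant is at least $\det[C(x_i,x_j)]$, which is positive at distinct points because the spectral density is positive on an open set.

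## 5 Large windows and hyperuniformity

Let $W_n=[-n/2,n/2)^d$. Hiraoka et al. (2018) prove the following for both filtrations. If a stationary simple point process $\mathbf X$ has all moments finite on bounded sets, then $n^{-d}\,\mathrm E\,\mathrm{PD}_k(\mathbf X\cap W_n)$, viewed as a measure on the region above the diagonal, converges vaguely to a Radon measure $\nu_k$. If $\mathbf X$ is ergodic, the convergence also holds almost surely without the expectation. We call $\nu_k$ the *limiting diagram*.

A stationary process is *hyperuniform* if the variance of $\mathbf X(B(0,t))$ is $o(t^d)$ (Torquato and Stillinger, 2003). Under CSR this variance is proportional to $t^d$. A familiar route to hyperuniformity is to give each cell of a partition a number of points equal to its volume; see Gabrielli et al. (2008). We do this using only the satellites of Section 3.

Let $\mathbf Z$ and $\mathbf Y$ be as in that section. Independently, choose a uniformly shifted dyadic hierarchy. The *blocks* of level 0 are the cubes $Q_z$. For each $j$, the grid of level $j$ is grouped into a grid of cubes of side $2^{j+1}$ in one of the $2^d$ possible ways, chosen uniformly and independently.

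Call a block $A$ *good* if
$$0\le|A|-\mathbf Y(A)\le\text{the number of sites in }A,$$
and *bad* otherwise. Mark every block of level 0 and the parent of every bad block. Appendix C shows that the maximal marked blocks, called *cells*, partition $\mathbb R^d$ and are good.

Give each cube $Q_z$ an independent uniform label in $[0,1]$ and an independent uniform offset in $V$. In each cell $A$, add satellites with these offsets to the $|A|-\mathbf Y(A)$ sites with the smallest labels. Call the result $\mathbf X'$. Put $\mathbf X=\mathbf X'+U$, where $U$ is uniform on $Q$ and independent of everything else.

**Theorem 5.1.** *For $d\ge2$, the process $\mathbf X$ is stationary and ergodic, has intensity 1, and has all moments finite on bounded sets. Moreover:*

*(a) For both filtrations and every $k$, it has the same limiting diagram as the unit rate Poisson process. The limits of $n^{-d}\,\mathrm E\,\mathrm{APF}_k(m)$ in $W_n$ exist and agree for all but countably many $m$.*

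*(b) It is a perturbed lattice $\{z+U+\Delta_z:z\in\mathbb Z^d\}$, with dependent displacements satisfying $\mathrm P(|\Delta_z|>t)\le Ce^{-ct^d}$.*

*(c) $\operatorname{Var}\mathbf X(B(0,t))\le Ct^{d-1}$ for $t\ge1$.*

*Here $c,C>0$ depend only on $d$.*

Thus the limiting diagrams do not determine whether a process is hyperuniform. Part (a) cannot be strengthened to (T1), since (T1) fixes the number variance.

**Example 4 (the opposite direction).** The DPP of Example 3 has a projection kernel and is hyperuniform. Since its density on a cube is positive, its sites satisfy $0<\pi_1<\pi_0$. Remove its satellites, and refill each site independently with probability $\pi_1/\pi_0$. Draw the offsets independently from their original distribution at an occupied site, and shift by $U$.

The proof of Theorem 5.1(a) applies unchanged, so the new process has the limiting diagrams of the DPP. Conditioning on $\mathbf Y$ and $U$ shows that its number variance is at least $ct^d$ for large $t$. It is therefore not hyperuniform.

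# Appendix

## A Proofs of Lemmas 2.1 and 2.2

**Proof of Lemma 2.1.** Take $s=0$, and suppose that $c$ shields $0$ from $y$. We claim that
$$\text{every closed ball of radius at most }2|y|\text{ containing }0\text{ and }y\text{ contains }c.\tag{1}$$
Let the ball be $B(z,\varrho)$, and put $\kappa=|c|/|y|\le1/2$. Then
$$|\kappa y-z|^2=(1-\kappa)|z|^2+\kappa|y-z|^2-\kappa(1-\kappa)|y|^2\le\varrho^2-\frac{|c||y|}2\le\varrho^2-\frac{\varrho|c|}4\le\Big(\varrho-\frac{|c|}8\Big)^2 .$$
Also $\varrho\ge|y|/2\ge|c|$ and $|c-\kappa y|\le|c|/8$. The triangle inequality gives (1).

Next, let $\sigma\subseteq\mathbf x$ have a point $y\ne a$ of largest norm, and let $c\in\mathbf x$ shield $0$ from $y$. Then
$$h(\sigma\cup\{0,c\})=h(\sigma\cup\{0\}).\tag{2}$$
In the Čech case, apply (1) to the smallest ball enclosing $\sigma\cup\{0\}$, whose radius is at most $|y|$. In the Vietoris–Rips case, apply it to each ball with centre in $\sigma\cup\{0\}$ and radius $\operatorname{diam}(\sigma\cup\{0\})\le2|y|$.

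Fix $t\ge|a|/2$. The link of $0$ in $K_t(\mathbf x\cup\{0\})$ is
$$\mathcal L=\{\sigma\subseteq\mathbf x:\ h(\sigma\cup\{0\})\le t\}.$$
Order its vertices as $y_1=a,y_2,\dots,y_n$ by nondecreasing norm, and let $\mathcal L_j$ be the subcomplex induced by the first $j$ vertices. For $j\ge2$, a shield $c$ for $y_j$ precedes $y_j$. By (2), the link of $y_j$ in $\mathcal L_j$ is a cone with apex $c$. Removing $y_j$ therefore preserves the homotopy type; this is an elementary strong collapse (Barmak and Minian, 2012). By induction, $\mathcal L$ is contractible.

The complex $K_t(\mathbf x\cup\{0\})$ arises from $K_t(\mathbf x)$ by attaching a cone over $\mathcal L$. Hence the inclusion of $K_t(\mathbf x)$ is a homotopy equivalence for $t\ge|a|/2$. For $t<|a|/2$, it only adds an isolated vertex.

For $k\ge1$, the inclusions thus induce an isomorphism of persistence modules. For $k=0$, all features are born at time $0$, so the diagram is determined by the numbers of components. These increase by one exactly when $t<|a|/2$. ∎

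**Proof of Lemma 2.2.** As $d\ge2$, the unit sphere is compact and path-connected. So there are unit vectors $v_1=e_1,v_2,\dots,v_L$ such that $|v_{i+1}-v_i|\le1/16$ and every unit vector is within $1/16$ of some $v_i$. Let $p_0$ be the centre of $Q$, and put
$$p_i=p_0+\tfrac15\,3^{i-L}v_i,\qquad i=1,\dots,L.$$

The point $p_i$ shields $p_0$ from $p_{i+1}$, with distance ratio $1/3$ and difference of directions at most $1/16$. If $y\notin Q$, then $|y-p_0|\ge1/2$. So some $p_i$ shields $p_0$ from $y$, with distance ratio at most $2/5$ and difference of directions at most $1/16$.

Moving each $p_i$ by at most $\delta$ changes these ratios and directions by amounts that tend to zero with $\delta$, uniformly in $y\notin Q$. Every sufficiently small $\delta$ therefore works. ∎

## B Proofs of Theorems 4.1 and 4.2

The main step is to show that the parity is orthogonal to everything observed. For $\mathbf x\in\Omega$ and $S\subseteq\{1,\dots,N\}$, write $\mathbf x_S=\{x_j:j\in S\}$.

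**Lemma B.1.** *Let $c$ be a $\Pi$-integrable function on $\Omega$ that is invariant under all the $\tau_j$. Let $\mathbf y$ be a finite pattern outside $B$, let $W_1,\dots,W_q$ be convex Borel sets, and let $\Phi$ be bounded and measurable. Then, for every $S$,*
$$\int_\Omega c(\mathbf x)\chi(\mathbf x)\,\Phi\big(D((\mathbf x_S\cup\mathbf y)\cap W_1),\dots,D((\mathbf x_S\cup\mathbf y)\cap W_q)\big)\,\Pi(\mathrm d\mathbf x)=0 .$$

*Proof.* Every $\tau_j$ preserves $\Pi$ and $c$ and reverses the sign of $\chi$. It suffices to find one $\tau_j$ that preserves all the arguments of $\Phi$.

If some index $j$ is not in $S$, then $\tau_j$ does so by (P1). Suppose instead that $S$ contains all indices. Say that a set *cuts* a cube if it meets the cube without containing it. By Lemma B.2 below, the $q$ windows together cut at most $2^ddqM^{d-1}=M^d/2$ of the cubes of the motif. Choose a cube that none of them cuts, and let $j$ be its satellite index.

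A window disjoint from this cube is unaffected by $\tau_j$. A window containing the cube contains its whole cage, and all its points other than this cage and satellite lie outside the cube. By Lemmas 2.1 and 2.2, its diagrams depend on $x_j$ only through $|x_j-x_{a(j)}|$. They are unchanged by (P1) and (P2). ∎

**Proof of Theorem 4.1.** The construction commutes with translations, so $\mathbf X$ is stationary. If $\mathbf Z$ is Poisson, it also commutes with orthogonal maps. In that case the restriction of $\mathbf X$ to a set depends only on the underlying marked Poisson processes within a fixed distance of the set. This gives isotropy and a finite range of dependence.

Given $\mathcal G$, the contents of the balls under $\mathbf X$ are independent. The replacement rule moves mass $c_i(\mathbf x)$ from each $\mathbf x$ of parity $-1$ to $\tau_{j_0}\mathbf x$. Their densities are therefore
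$$f_i+c_i\chi.\tag{3}$$

*Condition (T1).* Condition on $\mathcal G$. Only finitely many balls meet the windows. Change their densities from $f_i$ to (3) one at a time. At the step for ball $i$, condition also on the contents of the other balls and on the thinning outside ball $i$.

The change in the expectation of a bounded function $\Phi$ of the diagrams is then a sum over the set $S$ of retained indices. Each term is $p^{\#S}(1-p)^{N-\#S}$ times an integral as in Lemma B.1, with $c=c_i$ and windows $g_i^{-1}W_1,\dots,g_i^{-1}W_q$. Here we use that $D$ is invariant under isometries. Every term vanishes, which proves (T1).

*Condition (T2).* Apply the same steps to the sum, over tuples of $n\le q$ distinct points, of a bounded nonnegative function with bounded support. Since $q<N$, each tuple omits some point $x_j$ of the motif. By (P1) its contribution is invariant under $\tau_j$, so its integral against $c_i\chi$ is zero.

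*The functions $F$, $G$ and $J$.* By (T1), a ball is empty with the same probability under both processes. So $F$ is the same.

Applying (1) to the ball centred at $y$ and passing through $s$ shows that $|y-c|\le|y-s|$ whenever $c$ shields $s$ from $y$. Thus a reflected satellite, in either position, affects only its own nearest-neighbour distance and that of its anchor. By (P2), the replacement preserves these too. Points move by a bounded distance, so counting in large cubes shows that the points with nearest-neighbour distance at most $t$ have the same intensity in both processes. Hence $G$, and therefore $J$, is the same.

*The distributions differ.* This needs an argument, because the $g_i$ are not observed. Put
$$I(\mathbf x)=\sum_{j=1}^N|x_j-\bar x|^2,$$
where $\bar x$ is the mean of the points. This quantity is invariant under isometries.

On $\Omega$, the derivative $\partial I/\partial\zeta_j$ is twice the relevant coordinate of $x_j-\bar x$. That coordinate differs from the corresponding coordinate of $w_j-\bar w$ by at most $4\eta<1/10$, so it has sign $\epsilon_j$. Every maximizer of $I$ on $\Omega$ thus has $\epsilon_j\zeta_j=\eta$ for all $j$, and so has parity $-1$. The set $\{\mathbf x\in\Omega:\chi(\mathbf x)\ge0\}$ is compact. Therefore the maximum $\theta$ of $I$ on it is less than $\max_\Omega I$, and
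$$\Omega^*=\{\mathbf x\in\Omega:I(\mathbf x)>\theta\}$$
has positive $\Pi$-measure.

In an infinite pattern, join two points when their distance is at most $r$. Call a connected component of this graph *wide* if it has exactly $N$ points and $I>\theta$. A motif in a ball $g_iB$ is a whole component both before and after replacement, because its diameter is at most $r$ and all other points are more than $r$ away.

A replacement thus affects no other component. It never creates a wide component, since the new parity is $+1$, and it destroys one whenever $\mathbf x\in\Omega^*$. Given $\mathcal G$, the latter happens in ball $i$ with probability $\int_{\Omega^*}c_i\,\mathrm d\Pi$. By our choice of the unit of length, $f_i>0$ on all of $\Omega$ with positive probability, and then this integral is positive.

The intensity of points in wide components is finite, and we have shown that it is strictly smaller for $\mathbf X$ than for $\mathbf Z$. ∎

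**Proof of Theorem 4.2.** Choose the origin and the unit of length so that $B$ lies in the given set. Conditionally on $\mathbf Z\setminus B$, the pattern in $B$ has an almost everywhere positive density $f$. Its minimum $c$ over orbits is then almost everywhere positive on $\Omega$. Replacing $f$ by $f+c\chi$ changes the distribution. Conditions (T1) and (T2) follow as above, with a single ball. ∎

**Lemma B.2.** *A convex set $W$ cuts at most $2^ddM^{d-1}$ of the cubes $Q_z$, $z\in\{0,\dots,M-1\}^d$.*

*Proof.* Suppose that, for each $\omega\in\{-1,1\}^d$, the set $W$ meets a cube $Q_{z+k\omega}$ with $k\ge1$. For every $u\in Q_z$, it then has a point in each open orthant with apex $u$. No hyperplane separates $u$ from these $2^d$ points, so $u$ is in their convex hull. Thus $Q_z\subseteq W$.

Consequently, a cut cube is, for some $\omega$, the last cube of the array that meets $W$ along the line $z+\mathbb Z\omega$. For each $\omega$, the array is covered by at most $dM^{d-1}$ such lines. ∎

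## C Proof of Theorem 5.1

Let $\mathcal H$ denote the dyadic hierarchy. The constants $c,C>0$ may change from line to line, and all bounds are uniform in $\mathcal H$.

*The cells.* Let $s_z$ be the indicator that $Q_z$ is a site. The pairs $(\mathbf Y(Q_z),s_z)$ are independent and identically distributed, with finite exponential moments, and
$$\mathrm E\{1-\mathbf Y(Q_z)\}=\pi_1>0,\qquad\mathrm E\{s_z-1+\mathbf Y(Q_z)\}=\pi_0-\pi_1>0 .$$
By Chernoff's bound, a block $A$ is bad with probability at most $2e^{-c|A|}$. A block of level $j\ge1$ is therefore marked with probability at most $Ce^{-c2^{jd}}$.

By the Borel–Cantelli lemma, almost surely every cube lies in a largest marked block. Two blocks are nested or disjoint, so the cells form a partition. A cell is good because its parent is unmarked. If $\ell_z$ is the side length of the cell containing $Q_z$, summing over levels gives
$$\mathrm P(\ell_z\ge t\mid\mathcal H)\le Ce^{-ct^d}.\tag{4}$$

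*Stationarity, ergodicity and moments.* Under integer translations, $\mathcal H$ is the dyadic odometer, which is ergodic. The contents, labels and offsets of the cubes form an independent, identically distributed field, which is mixing. The product of the two systems is ergodic, and $\mathbf X'$ is a factor of it. The uniform shift by $U$ then gives a process that is stationary and ergodic under $\mathbb R^d$. All moments are finite because
$$\mathbf X'(Q_z)\le\mathbf Z(Q_z)+1.\tag{5}$$

*Part (b).* Each cell $A$ contains exactly $|A|$ points of $\mathbf X'$. Match them in lexicographic order with the points $z\in A\cap\mathbb Z^d$, and write $z+\Delta_z$ for the partner of $z$. Then $|\Delta_z|\le\sqrt d\,\ell_z$, and (4) gives (b).

*The intensity.* The pattern $(\mathbf X'\cap Q_z)-z$ depends on the inputs in other cubes only through their counts, site indicators and labels, and through the nesting of the blocks. This nesting has the same abstract structure seen from any cube in any hierarchy. Hence the intensity measure $\mu$ of this pattern, given $\mathcal H$, depends on neither $z$ nor $\mathcal H$.

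For a block $A$ of level $j$, it follows that $\mu(Q)=\mathrm E\{\mathbf X'(A)/|A|\mid\mathcal H\}$. The ratio equals one unless $A$ lies strictly inside a cell. By (4), the probability of that event tends to zero as $j\to\infty$, and by (5) the ratio is bounded in $L^2$. So $\mu(Q)=1$. Since $\mathrm E\,\mathbf Y(Q_z)=1-\pi_1$, each cube receives a satellite with probability exactly $\pi_1$.

*Part (a).* Let $W_n'$ be the union of the cubes $Q_z+U$ contained in $W_n$. We compare $\mathbf X$ with the Poisson process $\mathbf Z+U$.

By (S), their diagrams in $W_n'$ are identical for $k\ge1$. For $k=0$, each is the diagram of $(\mathbf Y+U)\cap W_n'$ together with one point $(0,|v|/2)$ for each satellite. In both processes a cube has a satellite with probability $\pi_1$, with the same distribution of its offset. The mean diagrams in $W_n'$ therefore agree for every $k$.

Let $\beta_k^{s,t}$ count the $k$-dimensional features born by time $s$ and still alive at time $t\ge s$. Adding points to a pattern changes $\beta_k^{s,t}$ by at most the number of new simplices of dimensions $k$ and $k+1$ in $K_t$ (Hiraoka et al., 2018). In passing from $W_n'$ to $W_n$, every new simplex has a vertex in one of $O(n^{d-1})$ boundary cubes and has diameter at most $2t$. By (5) and Hölder's inequality, the expected number of new simplices is $O(n^{d-1})$.

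So the two processes have the same limit of $n^{-d}\,\mathrm E\,\beta_k^{s,t}$ in $W_n$. The masses of half-open rectangles above the diagonal, including those reaching birth time $0$, are signed sums of these quantities. Hence the limiting diagrams agree.

For the APF, consider the features with $(b_i+d_i)/2\le m$. Their number is at most the number of $k$-simplices in $K_m$, which has mean $O(n^d)$. Those with lifetime below $\varepsilon$ thus contribute $O(\varepsilon n^d)$ to the mean APF. The others lie in a compact set off the diagonal. By vague convergence, $n^{-d}\,\mathrm E\,\mathrm{APF}_k(m)$ converges to the corresponding integral against $\nu_k$ whenever the line with meanage $m$ is $\nu_k$-null. This excludes at most countably many $m$.

*Part (c).* Condition on $(\mathcal H,U)$, and put $A=B(-U,t)$. Then
$$\mathbf X(B(0,t))=\#(A\cap\mathbb Z^d)+\sum_zT_z,\qquad T_z=1(z+\Delta_z\in A)-1(z\in A).$$
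We have $|T_z|\le1$, and $T_z=0$ unless $\sqrt d\,\ell_z\ge\operatorname{dist}(z,\partial A)$. By (4), the conditional covariances satisfy
$$|\operatorname{Cov}(T_z,T_{z'})|\le Ce^{-c\operatorname{dist}(z,\partial A)}.\tag{6}$$

For $z\ne z'$, let $j$ be the largest integer with $2^j\le\|z-z'\|_\infty$. Define $T_z^{(j)}$ as $T_z$ was defined, but using as the cell the largest marked block of level at most $j$ that contains $z$. If this block is bad, put $T_z^{(j)}=0$.

Then $T_z^{(j)}$ depends only on the inputs in the level $j$ block containing $z$, and it equals $T_z$ unless $\ell_z>2^j$. As $z$ and $z'$ lie in different blocks of level $j$, the variables $T_z^{(j)}$ and $T_{z'}^{(j)}$ are conditionally independent. By (4),
$$|\operatorname{Cov}(T_z,T_{z'})|\le Ce^{-c|z-z'|}.\tag{7}$$
Taking the geometric mean of (6) and (7) and summing gives, for $t\ge1$,
$$\operatorname{Var}\{\mathbf X(B(0,t))\mid\mathcal H,U\}\le C\sum_ze^{-c\operatorname{dist}(z,\partial A)}\le Ct^{d-1}.$$

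It remains to bound the variance of the conditional mean, which we do as in Kendall (1948). This mean is $\sum_z\mu(B(0,t)-U-z)$, a periodic function of $U$ alone. Since $\mu$ is a probability measure, its Fourier coefficient at $\omega\in\mathbb Z^d\setminus\{0\}$ is bounded in modulus by that of the Fourier transform of the indicator of $B(0,t)$. The standard Bessel function estimate bounds the latter by $Ct^{(d-1)/2}|\omega|^{-(d+1)/2}$. By Parseval's identity, the variance of the conditional mean is at most
$$Ct^{d-1}\sum_{\omega\ne0}|\omega|^{-d-1}\le Ct^{d-1}.$$
The law of total variance gives (c). ∎
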